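# Adaptive increment ratio estimation of the memory parameter beyond the rate $N^{\beta/(1+2\beta)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bardet and Dola (2012b) gave an adaptive increment ratio estimator of the memory parameter $d\in(-0.5,1.25)$ of a Gaussian process. It satisfies a central limit theorem (CLT) at the rate $N^{\beta/(1+2\beta)}$, up to a logarithm, where $\beta\le2$ is the second order exponent of the spectral density. We show that in the same framework an adaptive CLT holds at a rate which is faster by a power of $N$. More generally, we let the spectral density contain an arbitrary mixture of powers with exponents in a compact set $E$. The minimax rate is then $N^{r(E)+o(1)}$, where $2r(E)$ is a hitting probability of planar Brownian motion. It is attained, with a CLT, by a weighted average of increment ratio statistics, for $d$ in any prescribed half-line $(-\infty,q)$. Tests of stationarity and nonstationarity follow.

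## 1 Introduction

Let $X_1,\dots,X_N$ be observed from a time series $X$, and put $\Delta X_t=X_t-X_{t-1}$. For $-0.5<d<1.5$ and $\beta>0$, Bardet and Dola (2012b) use the following class.

**Assumption $IG(d,\beta)$.** *$X$ is Gaussian. With $j=0$ if $d<0.5$ and $j=1$ otherwise, $\Delta^jX$ is stationary, and for some $c_0>0$, $c_1\in\mathbb R$ and $\epsilon>0$ its spectral density satisfies*
$$f(\lambda)=|\lambda|^{2j-2d}\big(c_0+c_1|\lambda|^\beta+O(|\lambda|^{\beta+\epsilon})\big),\qquad |f'(\lambda)|\le C|\lambda|^{2j-2d-1}.$$

Their main result (Theorem 2) is a CLT for a data-driven estimator built on the increment ratio (IR) statistic of Surgailis *et al.* (2008). It extends Bardet and Dola (2012a) to $0.5\le d<1.25$, for $\beta\le2$. Up to a logarithm its rate is $N^{\beta/(1+2\beta)}$. The later version (Bardet and Dola, 2016) and the adaptive wavelet CLT of Bardet and Bibi (2012) have the same rate. By Giraitis *et al.* (1997, 2000), this rate is minimax when the bracket above is only known to be $c_0+O(|\lambda|^\beta)$. Assumption $IG(d,\beta)$ contains more information, and we exploit it to obtain two results.

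First, under $IG(d,\beta)$ with $\beta\le 2$, we prove an adaptive CLT at a rate $N^{r^*+o(1)}$ with
$$r^*>\frac{\beta}{1+2\beta}.$$
Neither $\beta$ nor $\epsilon$ is known. The inequality holds for every value of a tuning integer, and when this integer is large $r^*$ exceeds any given number below $(\beta+\epsilon)/(1+2\beta+2\epsilon)$. We need $c_1\ne0$ when $\beta<2$, and we show that the theorem of Bardet and Dola cannot hold without such a condition either.

Second, we replace $c_1|\lambda|^\beta$ by $\int_E|\lambda|^b\mu(db)$, with an unknown signed measure $\mu$, and determine the minimax rate up to a logarithm. For $E=[\beta,\gamma]$ its exponent is explicit, and tends to $\frac1\pi\arccos\frac1{1+2\beta}$ as $\gamma\to\infty$.

Several methods reduce the bias of estimators of $d$. Andrews and Guggenberger (2003), Robinson and Henry (2003) and Andrews and Sun (2004) cancel even integer powers of $\lambda$. Guggenberger and Sun (2006) do this by averaging over bandwidths, which is the idea closest to ours. These methods do not remove a term $|\lambda|^\beta$ with $\beta<2$. Hurvich *et al.* (2005) remove the particular term $|\lambda|^{2d}$ caused by additive noise. Unknown second order exponents have been studied for the tail index, see Feuerverger and Hall (1999) and the preprint arXiv:2612.08077. We know of no earlier determination of the rate for a continuum of exponents.

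Our tools are classical. Harmonic measure governs the stability of analytic continuation (see Trefethen, 2020), and Polyanskiy *et al.* (2017) derived minimax rates from the three-lines theorem. Our weights use a variant of weighted Fekete points (Saff and Totik, 1997). Our selection rule enumerates closed hypotheses, as in Dembo and Peres (1994).

Section 2 defines the estimator and gives its CLT and the lower bound. Section 3 makes it adaptive, Section 4 deals with tests and Section 5 with examples. The proofs are in Section 6, and three lemmas are in the Appendix.

## 2 The weighted increment ratio statistic

Fix an integer $q\ge2$ and put $U=\Delta^qX$ and $\nu=2(q-d)$. For a nonempty compact set $E\subset(0,\infty)$ let $\beta_E=\min E$ and $\gamma_E=\max E$. We write $\beta,\gamma$ when there is no ambiguity. Call $E$ *admissible* if $(E+E)\cap(0,\gamma]\subset E$. For $d<q$ and admissible $E$ we introduce:

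**Assumption $IM(d,E)$.** *$U$ is a centered stationary Gaussian process with spectral density $|\lambda|^\nu f^*(\lambda)$. For some $c_0>0$, $L\ge0$ and some finite signed measure $\mu$ on $E$,*
$$\Big|\frac{f^*(\lambda)}{c_0}-1-\int_E|\lambda|^b\mu(db)\Big|\le L|\lambda|^\gamma,\qquad 0<|\lambda|\le\pi .$$

Let $\mathcal P(E,R)$ be the set of such processes with $-R\le d\le q-1/R$ and $|\mu|(E)+L\le R$.

**Remark 1.** Under $IG(d,\beta)$, $f^*$ is the bracket in that assumption multiplied by $(2\sin(\lambda/2)/\lambda)^{2(q-j)}$. Hence $IM(d,E)$ holds for the finite set $E$ made of $\gamma=\beta+\epsilon$ and of the numbers $l\beta+2l'\in(0,\gamma]$, with integers $l,l'\ge0$. The condition on $f'$ is not needed.

Let $\mathcal O(E)=E\cup\{s\in\mathbb C:\operatorname{Re}s\ge\gamma\}$ and define
$$r(E)=\tfrac12\,\mathbb P\big(\text{planar Brownian motion started at }0\text{ reaches }\{\operatorname{Re}s=-\tfrac12\}\text{ before }\mathcal O(E)\big).$$

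**Property 1.** *We have $\frac{\beta}{1+2\beta}\le r(E)\le\frac\gamma{1+2\gamma}$. The first inequality is strict if $\beta<\gamma$, and the second is an equality if $E$ is finite. Moreover*
$$r([\beta,\gamma])=\frac1\pi\arccos\Big(\sin\frac{\pi}{2(1+2\gamma)}\Big/\sin\frac{\pi(1+2\beta)}{2(1+2\gamma)}\Big).$$

The usual IR statistic averages $|y+y'|/(|y|+|y'|)=\min(1,|y+y'|/|y-y'|)$ over consecutive block increments $y,y'$. We keep this function. We use higher order increments, as Bardet and Surgailis (2011) do, and replace the sum and the difference by a smooth window and its derivative.

Let $\varphi(x)=\exp(-1/(1-x^2))\mathbf 1_{|x|<1}$. For real $m\in[2,N/4]$ put $\mathcal T_m=\mathbb Z\cap[q+m,N-m]$ and
$$S_m(t)=\sum_{l\in\mathbb Z}\varphi(l/m)U_{t+l},\qquad D_m(t)=\sum_{l\in\mathbb Z}\varphi'(l/m)U_{t+l},$$
$$IR_N(m)=\frac1{|\mathcal T_m|}\sum_{t\in\mathcal T_m}\min\Big(1,\frac{|S_m(t)|}{|D_m(t)|}\Big),$$
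with $0/0=1$. The expectation $\theta(m)$ of a summand does not depend on $t$ or $N$, and is defined for all $m\ge2$.

Let $\widehat\varphi(y)=\int\varphi(x)e^{ixy}dx$ and $M(u)=\int_{\mathbb R}|y|^u\widehat\varphi(y)^2dy$. Define
$$\kappa(d)=\sqrt{\frac{M(\nu)}{M(\nu+2)}},\qquad \Lambda(\kappa)=\frac2\pi\int_0^1\arctan\frac\kappa x\,dx,\qquad \Lambda_0(d)=\Lambda(\kappa(d)).$$
By the Cauchy–Schwarz inequality $(\log M)''>0$. Hence $\Lambda_0$ is smooth with $\Lambda_0'>0$ on $(-\infty,q)$. We set $\Lambda_0^{-1}=0$ outside its range.

For $u\in\mathbb R$ and $j=0,1$, let $G_{u,j}$ be the function $|y|^{\nu/2}(-iy)^j\widehat\varphi(e^uy)$ divided by its $L^2$ norm. Let $Y_u(\tau)=(Y_{u,0}(\tau),Y_{u,1}(\tau))$ be the centered Gaussian field with
$$\mathbb E\,Y_{u,j}(\tau)Y_{u',j'}(\tau')=\int e^{i(\tau-\tau')y}G_{u,j}(y)\overline{G_{u',j'}(y)}\,dy .$$
With $h_\kappa(z_0,z_1)=\min(1,\kappa|z_0/z_1|)-\Lambda(\kappa)$, put
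$$\Gamma_d(u)=e^{-u/2}\int_{\mathbb R}\mathbb E\big[h_{\kappa(d)}(Y_u(\tau))\,h_{\kappa(d)}(Y_0(0))\big]d\tau .$$
The next result is a CLT over a growing range of scales. We write $I_N=[\log2,\log(N/4)]$.

**Proposition 1.** *Assume $IM(d,E)$. Let $k_N\in L^2(\mathbb R)$ be real functions such that $c(u)=\int k_N(x)k_N(x+u)dx$ does not depend on $N$. Suppose that $\int_{\mathbb R\setminus J_N}k_N^2\to0$, where $J_N=[\eta\log N,(1-\eta)\log N]$ for some $\eta\in(0,1/2)$. Then*
$$\int_{I_N}k_N(x)\sqrt{Ne^{-x}}\,\big(IR_N(e^x)-\theta(e^x)\big)dx\ \xrightarrow{\ \mathcal L\ }\ \mathcal N\Big(0,\int c(u)\Gamma_d(u)du\Big).\tag{2.1}$$
*This remains true if the process varies with $N$ in $\mathcal P(E,R)$ and its memory parameter tends to $d$.*

*The function $\Gamma_d(u)$ is continuous in $(d,u)$ and is $O(e^{-|u|/2})$ locally uniformly in $d$. It is of positive type in $u$, and $\Gamma_d(0)>0$.*

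The bias has the same form as $f^*$.

**Property 2.** *Under $IM(d,E)$ there is a finite signed measure $\mu'$ on $E$ such that*
$$\theta(m)=\Lambda_0(d)+\int_Em^{-b}\mu'(db)+O(m^{-\gamma}),\qquad m\ge2.\tag{2.2}$$
*Both $|\mu'|(E)$ and the implied constant are bounded on $\mathcal P(E,R)$. If $f^*(\lambda)-c_0\sim c_1|\lambda|^\beta$ at $0$ with $c_1\ne0$, then $m^\beta(\theta(m)-\Lambda_0(d))$ has a finite nonzero limit.*

We therefore want weights in $x=\log m$ whose Laplace transform is small on $E$ compared with its value at $0$. Their variance will depend only on the modulus of this transform on the line $\operatorname{Re}s=-1/2$. Put
$$a=\frac\pi{1+2\gamma},\qquad m_N=(N\log^4N)^{1/(1+2\gamma)},\qquad B_b(s)=\frac{\sin(a(s-b))}{\sin(a(s+b+1))}\quad(0<b<\gamma).$$
The factor $B_b$ vanishes at $b$ and has modulus $1$ on that line. Let $Z$ be a finite, possibly empty, subset of $E\setminus\{\gamma\}$ which maximizes
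$$\Pi(Z)=\prod_{b\in Z}\frac{m_N^{\gamma-b}}2\prod_{b,b'\in Z,\ b'<b}|B_b(b')| .$$
It exists by Lemma A.2. With $B=\prod_{b\in Z}B_b$, define the real function
$$K(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=0}e^{s^2+sx}\,m_N^{-s}B(s)\,ds.\tag{2.3}$$
The estimator and its normalization are
$$\widehat d_N(E)=\Lambda_0^{-1}\Big(\frac1{B(0)}\int_{I_N}K(x)\,IR_N(e^x)\,dx\Big),\qquad v_N(E)=|B(0)|\sqrt{\frac N{m_N}} .$$
These definitions do not require $E$ to be admissible. Finally let
$$\sigma^2(d)=\Lambda_0'(d)^{-2}\sqrt{\frac e{8\pi}}\int e^{-u^2/8}\,\Gamma_d(u)\,du .$$
By Proposition 1 and Bochner's theorem, $\sigma$ is continuous and positive. It does not depend on $E$.

**Theorem 1.** *We have $v_N(E)=N^{r(E)+o(1)}$. Under $IM(d,E)$,*
$$v_N(E)\big(\widehat d_N(E)-d\big)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,\sigma^2(d)),$$
*and the distribution functions converge uniformly over $\mathcal P(E,R)$.*

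No estimator does better by more than a logarithmic factor.

**Theorem 2.** *For admissible $E$ and $R\ge2$, with the infimum taken over all estimators,*
$$\liminf_{N\to\infty}\ \inf_{\check d_N}\ \sup_{\mathcal P(E,R)}\mathbb P\Big(|\check d_N-d|\ge\frac1{4v_N(E)\log^4N}\Big)\ge\frac12 .$$

## 3 The adaptive estimator

We now select the set of exponents from the data. Fix an integer $n_0\ge2$ and a number $\rho\in[0,1/2)$.

For $n\ge n_0$, let $\mathcal E_n$ be the finite family of nonempty unions of intervals $[l/n,(l+1)/n]$, $1\le l\le n^2$. For $F\in\mathcal E_n$ define $g_F$ by $g_F/(1+2g_F)=r(F)$. In $\mathbb H=L^2([2,\infty),m^{-2}dm)$, let $\mathcal M(n,F)$ be the set of functions $\vartheta$ with the following two properties.

**(a)** For some $z\in[0,1]$ and some signed measure $\mu'$ on $F$ with $|\mu'|(F)\le n$,
$$\Big|\vartheta(m)-z-\int_Fm^{-b}\mu'(db)\Big|\le n\,m^{-\gamma_F}\quad\text{for almost all }m\ge2.$$

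**(b)** If $r(F)\le\rho$, then $|\vartheta(2m)-\vartheta(m)|\ge m^{-g_F}\log m$ for almost all $m\ge n$.

Condition (b) admits a slow model only if it beats the rate available without bias correction.

List the pairs $(n,F)$ by increasing $n$ and, for equal $n$, by decreasing $r(F)$, breaking ties in a fixed way. Let $\widehat\theta_N(m)=IR_N(m)$ for $m\le N/4$ and $\widehat\theta_N(m)=0$ otherwise. Among the first $N$ pairs, select the first one such that
$$\operatorname{dist}_{\mathbb H}\big(\widehat\theta_N,\mathcal M(n,F)\big)\le N^{-1/4}.$$
If there is none, select the first pair of the list. Call $\widetilde E_N$ the selected set.

**Proposition 2.** *Assume $IM(d,E)$ and one of the following conditions:*

1. *$r(E)>\rho$;*
2. *$\beta_E<\gamma_E$ and $f^*(\lambda)-c_0\sim c_1|\lambda|^{\beta_E}$ at $0$, with $c_1\ne0$.*

*Then $\mathbb P(\widetilde E_N=E^*)\to1$ for a nonrandom set $E^*$, and (2.2) holds almost everywhere with $E^*$ in place of $E$. The number $r^*=r(E^*)$ satisfies*
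$$r^*>\min\Big(\rho,\frac{\beta_E}{1+2\beta_E}\Big)\quad\text{for every }n_0,\qquad\qquad\liminf_{n_0\to\infty}r^*\ge r(E).$$

For $\rho=0$, condition 1 always holds. Put $\widetilde d_N=\widehat d_N(\widetilde E_N)$ and $\widetilde v_N=v_N(\widetilde E_N)$. The main result is the following.

**Theorem 3.** *Under the assumptions of Proposition 2,*
$$\widetilde v_N\big(\widetilde d_N-d\big)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,\sigma^2(d))\qquad\text{and}\qquad\frac{\log\widetilde v_N}{\log N}\ \xrightarrow{\ \mathcal P\ }\ r^*.\tag{3.1}$$
*In particular, take $\rho=2/5$ and assume $IG(d,\beta)$ with $-0.5<d<1.5$, $\beta>0$, and $c_1\neq0$ if $\beta<2$. Then (3.1) holds, and*
$$r^*>\frac\beta{1+2\beta}\quad\text{for every }n_0\text{ if }\beta\le2,\qquad\qquad\liminf_{n_0\to\infty}r^*\ge\frac{\beta+\epsilon}{1+2(\beta+\epsilon)}\quad\text{for every }\beta.$$

For fixed $n_0$ the size of the gain depends on the process. The next result, in the spirit of Low (1997), shows that this cannot be avoided.

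**Proposition 3.** *Let $\beta,\gamma>0$ and $r>\gamma/(1+2\gamma)$. Suppose that $N^r(\check d_N-d)$ is bounded in probability for each process which satisfies $IG(d,\beta)$ with $1\le d<1.25$, with $c_1\ne0$ and with every $\epsilon>0$. Then there is a Gaussian process with $1\le d<1.25$ whose increments have a spectral density satisfying*
$$f(\lambda)=c_0|\lambda|^{2-2d}\big(1+|\lambda|^\beta+O(|\lambda|^\gamma)\big),\qquad|f'(\lambda)|\le C|\lambda|^{1-2d},$$
*and for which $\limsup_N\mathbb P(\check d_N<d)=1$. For this process no positive normalization, random or not, gives $\check d_N-d$ a nondegenerate centered normal limit.*

**Remark 2.** Take $\gamma$ slightly larger than $\beta$. It follows that an estimator with a CLT on the whole class $IG(d,\beta)$, $c_1\ne0$, cannot have a gain bounded below by a positive function of $(\beta,\epsilon)$.

Next take $\beta=2$, $\gamma=1$ and $1/3<r<2/5$. The process obtained satisfies $IG(d,1/2)$ with $c_1=0$. Thus Theorem 2 of Bardet and Dola (2012b) cannot hold if $c_1=0$ is allowed for all $\beta$. Their proof does use a nonzero leading bias term.

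## 4 Tests of stationarity and of nonstationarity

Let $z_{1-\alpha}$ be the standard normal quantile of order $1-\alpha$. Following Bardet and Dola (2012b), we reject stationarity when $\widetilde S_N=1$ and nonstationarity when $\widetilde T_N=1$, where
$$\widetilde S_N=\mathbf 1\{\widetilde v_N(\widetilde d_N-0.5)>\sigma(0.5)z_{1-\alpha}\},\qquad\widetilde T_N=\mathbf 1\{\widetilde v_N(\widetilde d_N-0.5)<-\sigma(0.5)z_{1-\alpha}\}.$$

**Property 3.** *Under the assumptions of Proposition 2, $\mathbb P(\widetilde S_N=1)$ tends to $0$, $\alpha$ or $1$ according as $d<0.5$, $d=0.5$ or $d>0.5$.*

*If $\widehat d_N(E)$ and $v_N(E)$ are used instead, the asymptotic level is at most $\alpha$ uniformly on $\mathcal P(E,R)\cap\{d\le0.5\}$. For each $r<r(E)$, the power then tends to $1$ uniformly on $\mathcal P(E,R)\cap\{d\ge0.5+N^{-r}\}$. The symmetric statements hold for $\widetilde T_N$.*

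## 5 Application to some usual processes

The benchmark of Bardet and Dola (2012b) contains the density $|\lambda|^{-2d}(1+5|\lambda|^{1/2})$, for which their exponent is $1/4$. Here $\epsilon$ is arbitrary, so Theorem 3 gives any exponent below $1/2$ when $n_0$ is large. The same conclusion holds for Gaussian ARFIMA processes and for finite sums of independent ones with different memory parameters.

A superposition of infinitely many fractional components leads to a general measure $\mu$. For $f^*(\lambda)=1+\int_{[1/2,1]}|\lambda|^b\mu(db)+O(|\lambda|)$, the minimax exponent is $\pi^{-1}\arccos(1/\sqrt3)\approx0.304$. It lies strictly between the classical values $1/4$ and $1/3$.

All these statements are asymptotic. We have not studied finite-sample accuracy or the cost of the selection step.

## 6 Proofs

The statistics are scale invariant, so we take $c_0=1$ when studying them. Constants $C$ and $O(\cdot)$ terms are uniform over $\mathcal P(E,R)$. We take $N$ large, so that $|\mathcal T_m|\ge N/3$.

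For $0<\eta<\beta$, define $r_\eta(E)$ like $r(E)$, with $\mathcal O(E)$ replaced by its closed $\eta$-neighbourhood. A compact path which avoids $\mathcal O(E)$ stays at a positive distance from it. Hence
$$r_\eta(E)\uparrow r(E)\qquad\text{as }\eta\downarrow0.\tag{6.1}$$

**Proof of Property 1.** The real part of the motion reaches $-1/2$ before $b>0$ with probability $2b/(1+2b)$. This gives both inequalities. Finite sets are almost surely not hit, which gives the case of equality. If $\beta<\gamma$, there is a polygonal path from $0$ which crosses $\operatorname{Re}s=\beta$ and then crosses $\operatorname{Re}s=-1/2$, avoiding $\mathcal O(E)$. The motion follows it closely with positive probability, so the first inequality is strict.

The map $s\mapsto\arcsin\big(\sin(a(s+\frac12))/\sin(a(\beta+\frac12))\big)$ sends $\{-\frac12<\operatorname{Re}s<\gamma\}\setminus[\beta,\gamma]$ conformally onto $\{0<\operatorname{Re}w<\pi/2\}$, and left side to left side. If $w_0$ is the image of $0$, conformal invariance gives $2r([\beta,\gamma])=1-2w_0/\pi$. This is the stated formula. ∎

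**Proof of Proposition 1.** We use $V_j$ and $\xi_m$ from Lemma A.1, and put $\kappa_m=(V_0(m)/V_1(m))^{1/2}$. The ratio of two independent standard normal variables is Cauchy. Therefore $h_\kappa$ is centered and $\theta(m)=\Lambda(\kappa_m)$.

For a centered even function $g\in L^2(\mathcal N(0,I_2))$ and $m=e^x$, put
$$\zeta(x;g)=\frac{\sqrt{N/m}}{|\mathcal T_m|}\sum_{t\in\mathcal T_m}g(\xi_m(t)).$$
The left side of (2.1) is $\int_{I_N}k_N(x)\zeta(x;h_{\kappa_m})dx$.

*Step 1: a covariance bound.* Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance matrix $Q$. On Hermite components of order $p$ the covariance is given by $Q^{\otimes p}$, and $\|Q\|\le1$. Centered even functions only have components of order $p\ge2$. Hence, as in Arcones (1994),
$$|\mathbb E\,g(\xi)g'(\xi')|\le\|Q\|^2\|g\|\,\|g'\|.\tag{6.2}$$
By Lemma A.1(ii), the covariance matrix of $(\xi_{m,j}(t))_{t\in\mathbb Z}$ has operator norm at most $Cm$. Equivalently, $\sum_t\operatorname{Cov}(\xi_{m,j}(t),A)^2\le Cm\operatorname{Var}A$ for every square integrable $A$. We apply this at the smaller of two scales $m,m'$ and get
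$$\sum_t\|\mathbb E\,\xi_m(t)\xi_{m'}(0)^\top\|^2\le C\min(m,m').$$
With (6.2) this yields
$$|\mathbb E\,\zeta(x;g)\zeta(x';g')|\le C\|g\|\,\|g'\|\,e^{-|x-x'|/2},\qquad x,x'\in I_N.\tag{6.3}$$
By Young's inequality, for any measurable family $(g_x)$,
$$\mathbb E\Big(\int_{I_N}k(x)\zeta(x;g_x)dx\Big)^2\le C\int_{I_N}k(x)^2\|g_x\|^2dx.\tag{6.4}$$

Now $\kappa_m\to\kappa(d)$ uniformly for $x\in J_N$, and $\kappa\mapsto h_\kappa$ is continuous in $L^2$. By (6.4) we may replace $I_N$ by $J_N$, and $h_{\kappa_m}$ by $h_{\kappa(d)}$. We may also truncate the Hermite expansion of $h_{\kappa(d)}$, with an $L^2$ error which is small uniformly in $N$.

*Step 2: the variance.* Let $g$ be the component of order $p$ of $h_{\kappa(d)}$. Define $\Gamma^{(p)}$ like $\Gamma_d$, with $g$ in place of $h_{\kappa(d)}$. The covariance $\mathbb E\,g(\xi)g(\xi')$ is a homogeneous polynomial $P(Q)$ of degree $p\ge2$. For fixed $u$ and any sequence $x=x_N\in J_N$,
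$$\mathbb E\,\zeta(x+u;g)\zeta(x;g)=e^{-u/2}\int w_N(\tau)\,P\big(\mathbb E\,\xi_{me^u}(\lfloor m\tau\rfloor)\xi_m(0)^\top\big)d\tau .$$
Here $w_N(\tau)$ is the number of pairs of times with lag $\lfloor m\tau\rfloor$, multiplied by $N/(|\mathcal T_m||\mathcal T_{me^u}|)$. It is bounded and tends to $1$.

The matrix entries are bounded by $1$ and converge in $L^2(d\tau)$ by Lemma A.1(iii). So the right side tends to $\Gamma^{(p)}(u)$. Since $x_N$ is arbitrary, the convergence is uniform in $x\in J_N$. By (6.3) and dominated convergence in $u$,
$$\operatorname{Var}\int_{J_N}k_N(x)\zeta(x;g)dx\longrightarrow\int c(u)\Gamma^{(p)}(u)du .$$
We also obtain $|\Gamma^{(p)}(u)|\le C\|g\|^2e^{-|u|/2}$, which allows summation over $p$.

*Step 3: normality.* We use the theorems of Nualart and Peccati (2005) and Peccati and Tudor (2005) in the following form. Consider multiple Wiener integrals of finitely many distinct orders $p\ge2$, with converging variances. If each symmetric kernel $F$ satisfies $\|F\otimes_lF\|\to0$ for $1\le l<p$, then the integrals converge jointly to independent normal variables.

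Let $\mathcal H$ be the Gaussian space of $U$. The kernel $F_x$ of $\zeta(x;g)$ is a finite linear combination, with bounded coefficients, of tensors
$$(Nm)^{-1/2}\sum_{t\in\mathcal T_m}\xi_{m,j_1}(t)\otimes\dots\otimes\xi_{m,j_p}(t).$$
Write the sum as $\sum_te_t\otimes e'_t$ with $e_t\in\mathcal H^{\otimes l}$ and $e'_t\in\mathcal H^{\otimes(p-l)}$. The Gram matrices of $(e_t)$ and $(e'_t)$ are entrywise products of correlation matrices of norm at most $Cm$. By Schur's inequality they also have norm at most $Cm$. Hence $F_x$, as an operator between the two tensor powers, has norm at most $C\sqrt{m/N}$.

The kernel $F=\int_{J_N}k_N(x)F_xdx$ has bounded Hilbert–Schmidt norm by (6.4). Therefore
$$\|F\otimes_lF\|\le\|F\|_{\rm op}\|F\|\le C\int_{J_N}|k_N(x)|\sqrt{e^x/N}\,dx\le CN^{-\eta/2}.$$
This proves (2.1).

*Step 4: the function $\Gamma_d$.* The map $(d,u)\mapsto G_{u,j}$ is continuous in $L^4$. By Plancherel's formula, the covariances of $Y$ are continuous in $(d,u)$ as elements of $L^2(d\tau)$. Each $\Gamma^{(p)}$ is thus continuous, and by (6.2) so is their sum. Each $\Gamma^{(p)}$ is a limit of covariances, hence of positive type.

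Differentiating $\mathbb E\,h_\kappa(t_0z_0,t_1z_1)$ at $t_0=t_1=1$ shows that the second Hermite component of $h_\kappa$ is $\frac12\kappa\Lambda'(\kappa)(z_0^2-z_1^2)$. There is no term $z_0z_1$, since $h_\kappa$ is even in each variable. With $\kappa=\kappa(d)$, Plancherel's formula gives
$$\Gamma_d(0)\ge\Gamma^{(2)}(0)=\pi\big(\kappa\Lambda'(\kappa)\big)^2\int\big(|G_{0,0}|^2-|G_{0,1}|^2\big)^2dy>0.\qquad∎$$

**Proof of Property 2.** Since $0\le\theta\le1$, only large $m$ matter. The quantity $\theta(m)=\Lambda(\kappa_m)$ is a smooth function of $w_j=m^{\nu-1}V_j(m)-M(\nu+2j)$, $j=0,1$, with value $\Lambda_0(d)$ at the origin. By Lemma A.1(i), $w_j=O(m^{-\beta})$. Taylor's formula of order $\lceil\gamma/\beta\rceil$ thus has a remainder $O(m^{-\gamma})$.

Up to $O(m^{-\gamma})$, each nonconstant monomial in $(w_0,w_1)$ is the integral of $m^{-b}$ against a convolution of measures on $E$. By admissibility this convolution is carried by $E\cup(\gamma,\infty)$. Its part on $(\gamma,\infty)$ contributes $O(m^{-\gamma})$. This proves (2.2).

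In the last assertion the limit is
$$\frac{c_1}2\,\kappa(d)\Lambda'(\kappa(d))\Big(\frac{M(\nu+\beta)}{M(\nu)}-\frac{M(\nu+2+\beta)}{M(\nu+2)}\Big).$$
It is nonzero because $\log M$ is strictly convex. ∎

**Proof of Theorem 1.** Let $W(s)=m_N^{\gamma-s}B(s)$. Since $m_N^{\gamma+1/2}=\sqrt N\log^2N$, we have $v_N(E)=|W(0)|/\log^2N$. The first claim follows from Lemma A.2(iii).

*Step 1: bounds on $K$.* The function $B$ is analytic and bounded on $-1-\beta/2\le\operatorname{Re}s\le\gamma$, with modulus $1$ on the right side. It satisfies $B(s)B(-1-s)=1$. Lemma A.2(ii), applied on $\operatorname{Re}s=\beta/2$, therefore gives $|B|\le Cm_N^{\gamma-\beta/2}\log N$ on the left side. Moving the line in (2.3) to each side, we get
$$|K(x)|\le Cm_N^{-\gamma}e^{\gamma x},\qquad|K(x)|\le Cm_N^{1+\gamma}e^{-(1+\beta/2)x}\log N.\tag{6.5}$$
By Fourier inversion,
$$\int_{\mathbb R}K(x)e^{-sx}dx=e^{s^2}m_N^{-s}B(s),\qquad-1\le\operatorname{Re}s<\gamma.\tag{6.6}$$

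*Step 2: the random part.* Put $k_N(x)=K(x)\sqrt{e^x/m_N}$. By (6.6) on $\operatorname{Re}s=-1/2$, its Fourier transform has modulus $e^{1/4-y^2}$. Its autocorrelation is thus $c(u)=\sqrt{e/(8\pi)}\,e^{-u^2/8}$, whatever $Z$ is. By (6.5),
$$|k_N(x)|\le C\min\Big((e^x/m_N)^{\gamma+1/2},\ \sqrt N\,e^{-(1+\beta)x/2}\log^3N\Big).$$
So Proposition 1 applies with any $\eta<\min\big(\frac12,\frac1{1+2\gamma},\frac\beta{1+\beta}\big)$, and
$$\sqrt{\frac N{m_N}}\int_{I_N}K(x)\big(IR_N(e^x)-\theta(e^x)\big)dx\ \xrightarrow{\ \mathcal L\ }\ \mathcal N\big(0,\Lambda_0'(d)^2\sigma^2(d)\big).\tag{6.7}$$

*Step 3: the bias.* Let $\varepsilon_N=m_N^{-\gamma}\log N=\sqrt{m_N/N}/\log N$. If $\gamma-1/\log N\le b\le\gamma$, the first bound in (6.5) gives $\int_{I_N}|K(x)|e^{-bx}dx\le C\varepsilon_N$. If $0\le b<\gamma-1/\log N$, the two bounds give
$$\int_{\mathbb R\setminus I_N}|K(x)|e^{-bx}dx\le\frac{Cm_N^{-\gamma}}{\gamma-b}+Cm_N^{-\gamma}N^{-\beta/2}\log^5N\le C\varepsilon_N.$$
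The integral (6.6) equals $B(0)$ at $s=0$. It is $O(m_N^{-\gamma})$ on $E\setminus\{\gamma\}$, because $|W|\le2$ there. Inserting (2.2), we obtain
$$\int_{I_N}K(x)\theta(e^x)dx=B(0)\Lambda_0(d)+O(\varepsilon_N).$$

This error is negligible in (6.7). As $v_N(E)\to\infty$, the delta method gives the CLT. The argument applies to any sequence in $\mathcal P(E,R)$ whose memory parameters converge. Uniformity follows by extracting subsequences and using the continuity of $\sigma$. ∎

**Proof of Theorem 2.** The estimator was built from $W$. The unfavourable process is built from $1/W$. Let $t=\operatorname{sign}(W(0))/\log^2N$ and define the real even function
$$\chi(\lambda)=\frac t{2\pi i}\int_{\operatorname{Re}s=-1/2}\frac{|\lambda|^se^{s^2}}{s^2W(s)}\,ds .$$
On this line $|W|\ge\sqrt N$. Plancherel's formula in the variable $\log\lambda$ gives $\int_0^\infty\chi^2d\lambda\le Ct^2/N$.

Move the line to $\operatorname{Re}s=\gamma$, where $|W|=1$. We cross a double pole at $0$ and simple poles at the points of $Z$. Hence
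$$\chi(\lambda)=-2\delta\log|\lambda|+p_0+\sum_{b\in Z}p_b|\lambda|^b+O(|t|\,|\lambda|^\gamma),\tag{6.8}$$
where
$$\delta=\frac t{2W(0)}=\frac1{2v_N(E)\log^4N},\qquad p_0=-t\,(1/W)'(0),\qquad p_b=-\frac{t\,e^{b^2}}{b^2W'(b)} .$$
Lemma A.2(ii) and Cauchy's estimate give $p_0=O(1/\log N)$. By Lemma A.2(i), $|W'(b)|\ge2|B_b'(b)|\ge2a$ and $|Z|\le C\log N$. Thus $\sum_{b\in Z}|p_b|=O(1/\log N)$.

Let $f_0(\lambda)=(\lambda/(2\sin(\lambda/2)))^{2q-2}$, so that $1\le f_0\le C$. Consider the two centered Gaussian processes with $X_0=0$ whose increments have spectral densities $f_0$ and $f_0e^\chi$. The first has $d=1$ and $f^*=1$. The second has $d=1+\delta$ and
$$f^*(\lambda)=e^{p_0}\exp\Big(\sum_{b\in Z}p_b|\lambda|^b+O(|t|\,|\lambda|^\gamma)\Big).$$
Expand the exponential. All exponents that appear lie in $\{0\}\cup E\cup(\gamma,\infty)$, and $\sum_{b\in Z}|p_b|\pi^b\to0$. So $IM(1+\delta,E)$ holds with $|\mu|(E)+L\to0$. Both processes belong to $\mathcal P(E,R)$ for large $N$.

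Since $\delta\log N\to0$, (6.8) gives $|\chi|\le1$ for $N^{-2}\le|\lambda|\le\pi$. For smaller $|\lambda|$ it gives $e^\chi\le C|\lambda|^{-2\delta}$. Therefore
$$\int_{-\pi}^\pi(f_0e^\chi-f_0)^2\le C\int_0^\infty\chi^2+CN^{-2}=o(1/N).$$
By Lemma A.3 the total variation distance between the two laws of the sample tends to $0$. No number is at distance less than $\delta/2$ from both $1$ and $1+\delta$. The two error probabilities thus sum to at least $1-o(1)$. ∎

**Proof of Proposition 2.** *Step 1: some models contain $\theta$.* For large $n$ put $\gamma_n=\lfloor n\gamma\rfloor/n$. Let $F_n\in\mathcal E_n$ be the union of $[\gamma_n-1/n,\gamma_n]$ and of the grid intervals in $[1/n,\gamma_n]$ which meet $E$. The set $\mathcal O(F_n)$ lies within distance $2/n$ of $\mathcal O(E)$. By (6.1), $\liminf r(F_n)\ge r(E)$.

By Property 2, $\theta$ satisfies (a) for $(n,F_n)$ when $n$ is large. Here the part of $\mu'$ above $\gamma_n$ goes into the remainder.

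Under condition 1, (b) is void for large $n$. Under condition 2, Property 1 gives $\liminf g_{F_n}>\beta$, while $m^\beta|\theta(2m)-\theta(m)|$ has a positive limit. So (b) holds for large $n$. In both cases $\theta\in\mathcal M(n,F_n)$ for all large $n$.

*Step 2: the first such model.* Let $(n^*,E^*)$ be the first pair whose model contains $\theta$. Letting $m\to\infty$ in (a) shows that $z=\Lambda_0(d)$. This is (2.2) for $E^*$.

For large $n_0$, Step 1 and the ordering give $n^*=n_0$ and $r^*\ge r(F_{n_0})$. This proves the limit inequality.

For any $n_0$, suppose that $r^*\le\rho$. Then (b) applies. Since $\theta(2m)-\theta(m)=O(m^{-\beta})$, it forces $g_{E^*}>\beta$, that is, $r^*>\beta/(1+2\beta)$.

*Step 3: selection.* Each model is closed in $\mathbb H$. Indeed, from a convergent sequence we can extract a subsequence along which the functions converge almost everywhere, the numbers $z$ converge, and the measures converge weakly on the compact set $F$. Conditions (a) and (b) pass to the limit.

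So $\theta$ is at a positive distance from each of the finitely many models preceding $(n^*,E^*)$. By (6.3), $\operatorname{Var}IR_N(m)\le Cm/N$, whence $\mathbb E\|\widehat\theta_N-\theta\|_{\mathbb H}^2\le CN^{-1}\log N$. With probability tending to $1$, all the preceding pairs are rejected and $(n^*,E^*)$ is accepted. ∎

**Proof of Theorem 3.** With probability tending to $1$, $\widetilde d_N=\widehat d_N(E^*)$ and $\widetilde v_N=v_N(E^*)$. The proof of Theorem 1 applies to these quantities. Indeed, Lemma A.2 does not require admissibility, Proposition 1 holds under $IM(d,E)$, and Proposition 2 supplies (2.2) for $E^*$. This proves (3.1).

Under $IG(d,\beta)$, take the finite set $E$ of Remark 1. Then $\beta_E=\min(\beta,2)$ and $r(E)=(\beta+\epsilon)/(1+2\beta+2\epsilon)$. Condition 2 holds if $\beta<2$. Condition 1 holds with $\rho=2/5$ if $\beta\ge2$. The bounds on $r^*$ are those of Proposition 2. ∎

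**Proof of Proposition 3.** Choose $r'\in(\gamma/(1+2\gamma),r)$. Since $2r'+r'/\gamma>1$, there are $w\in(0,r'/\gamma)$ and $\eta\in(0,1/8)$ such that $2r'+w(1-4\eta)>1$.

Let $\psi$ be smooth on $(0,\infty)$, with $0\le\psi(x)\le\log_+(1/x)$ and $\psi(x)=\log(1/x)$ for $x\le1/2$. Then $|\psi(x)+\log x|\le Cx^\gamma$ and $|x\psi'(x)|\le C$.

For integers $N_l\uparrow\infty$ put $\delta_l=N_l^{-r'}$ and $\lambda_l=N_l^{-w}$. For $0\le n\le\infty$, let $\mathbb P_n$ be the centered Gaussian law with $X_0=0$ whose increments have the spectral density
$$f_n(\lambda)=(1+|\lambda|^\beta)\exp\Big(2\sum_{1\le l\le n}\delta_l\,\psi(|\lambda|/\lambda_l)\Big),$$
and put $d_n=1+\sum_{1\le l\le n}\delta_l$. For finite $n$, $f_n$ is a constant multiple of $|\lambda|^{2-2d_n}(1+|\lambda|^\beta)$ near $0$, so the hypothesis applies as long as $d_n<1.25$. We can thus choose $N_n$ inductively so large that, with $\delta_0=1$,
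$$\delta_n\le\delta_{n-1}/2,\qquad\delta_n\lambda_n^{-\gamma}\le2^{-n}\eta,\qquad\mathbb P_{n-1}\big(\check d_{N_n}<d_{n-1}+\delta_n\big)\ge1-1/n .$$

The second condition gives $d_\infty\le1+\eta$ and
$$\sum_{l\ge1}\delta_l\psi(|\lambda|/\lambda_l)=-(d_\infty-1)\log|\lambda|+\sum_{l\ge1}\delta_l\log\lambda_l+O(|\lambda|^\gamma),$$
where the series on the right converges. Also $|f_\infty'|\le Cf_\infty/|\lambda|$. So $f_\infty$ has the required form.

The difference $f_\infty-f_{n-1}$ vanishes for $|\lambda|\ge\lambda_n$. Elsewhere it lies between $0$ and $8\delta_n|\lambda|^{-2\eta}\log(1/|\lambda|)$. Hence
$$N_n\int(f_\infty-f_{n-1})^2\le CN_n^{1-2r'-w(1-4\eta)}\log^2N_n\to0 .$$
Since $d_{n-1}+\delta_n\le d_\infty$, Lemma A.3 gives $\mathbb P_\infty(\check d_{N_n}<d_\infty)\to1$. ∎

**Proof of Property 3.** The first assertion follows from (3.1). For the others, apply Theorem 1 along a sequence of processes with converging memory parameters $d_N$. If $v_N(E)|d_N-0.5|\to\infty$, the rejection probability tends to $0$ or $1$ according to the sign of $d_N-0.5$. The remaining case is $d_N\le0.5$ with $d_N\to0.5$. Then $\sigma(d_N)\to\sigma(0.5)$, and the upper limit of the rejection probability is at most $\alpha$. ∎

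## Appendix

Let $V_0(m)=\operatorname{Var}S_m(t)$ and $V_1(m)=\operatorname{Var}D_m(t)$, and put
$$\xi_m(t)=(\xi_{m,0}(t),\xi_{m,1}(t))^\top=\big(S_m(t)/\sqrt{V_0(m)},\ D_m(t)/\sqrt{V_1(m)}\big)^\top .$$

**Lemma A.1.** *Assume $IM(d,E)$ with $c_0=1$, and let $m\ge2$.*

*(i) For $j=0,1$,*
$$m^{\nu-1}V_j(m)-M(\nu+2j)=\int_EM(\nu+2j+b)\,m^{-b}\mu(db)+O(m^{-\gamma}).$$
*If $f^*(\lambda)-1\sim c_1|\lambda|^\beta$, the left side equals $(c_1+o(1))M(\nu+2j+\beta)m^{-\beta}$.*

*(ii) The vector $\xi_m(t)$ is standard Gaussian, and each coordinate has a spectral density bounded by $Cm$.*

*(iii) Let $m\to\infty$, while the process varies in $\mathcal P(E,R)$ with memory parameter tending to $d$. For fixed $u$, $\mathbb E\,\xi_{me^u}(\lfloor m\tau\rfloor)\xi_m(0)^\top$ converges in $L^2(d\tau)$ to $\mathbb E\,Y_u(\tau)Y_0(0)^\top$.*

*Proof.* Let $A_j(y)=(-iy)^j\widehat\varphi(y)$, a rapidly decreasing function. By Poisson's formula,
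$$A_{m,j}(y):=\frac1m\sum_l\varphi^{(j)}(l/m)e^{ily/m}=\sum_lA_j(y+2\pi lm).$$
So, for $|y|\le\pi m$ and every $n$,
$$|A_{m,j}(y)-A_j(y)|\le C_nm^{-n},\qquad|A_{m,j}(y)|\le C_n(1+|y|)^{-n}.\tag{A.1}$$

(i) We have
$$m^{\nu-1}V_j(m)=\int_{-\pi m}^{\pi m}|A_{m,j}(y)|^2|y|^\nu f^*(y/m)\,dy .$$
Replace $A_{m,j}$ by $A_j$, insert the expansion of $f^*$, and extend the integrals to $\mathbb R$. The first and last operations cost $O(m^{-n})$ for every $n$. This gives the first assertion. The second follows by dominated convergence, since $|f^*(\lambda)-1|\le C|\lambda|^\beta$.

(ii) The window $\varphi$ and the covariance of $U$ are even, while $\varphi'$ is odd. Hence $S_m(t)$ and $D_m(t)$ are uncorrelated.

The quantity $m^{\nu-1}V_j(m)$ is bounded away from $0$. For large $m$ this follows from (i). For bounded $m$ it holds because the filters are nonzero and continuous in $m$, and $f^*\ge1/2$ on a fixed neighbourhood of $0$.

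The spectral density of $\xi_{m,j}$ at $y/m$ is $m^{2-\nu}|A_{m,j}(y)|^2|y|^\nu f^*(y/m)/V_j(m)$. As $\nu>0$, it is at most $Cm$ by (A.1).

(iii) Let $G^m_{u,j}$ be the function $\mathbf 1_{|y|\le\pi m}|y|^{\nu/2}f^*(y/m)^{1/2}A_{me^u,j}(e^uy)$ divided by its $L^2$ norm. By (A.1) and dominated convergence, $G^m_{u,j}\to G_{u,j}$ in $L^2$ and in $L^4$. The entries under study are
$$\int e^{iy\lfloor m\tau\rfloor/m}\,G^m_{u,j}(y)\overline{G^m_{0,j'}(y)}\,dy,$$
so they converge for each $\tau$. By Parseval's formula their squared $L^2(d\tau)$ norms equal $2\pi\int|G^m_{u,j}G^m_{0,j'}|^2$. These converge to the squared norms of the limits. Pointwise convergence and convergence of norms imply convergence in $L^2$. ∎

**Lemma A.2.** *Let $E\subset(0,\infty)$ be any nonempty compact set. Then $\Pi$ attains its maximum at some $Z$. With $W(s)=m_N^{\gamma-s}B(s)$, $W_b=W/B_b$ and $\mathcal S=\{-1/2\le\operatorname{Re}s\le\gamma\}$:*

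*(i) $|Z|\le C\log N$, $|W|\le2$ on $E$, and $|W_b(b)|\ge2$ for $b\in Z$;*

*(ii) $|1/W(s)|\le C_\eta\log N$ for $s\in\mathcal S$ with $\operatorname{dist}(s,E)\ge\eta>0$;*

*(iii) $|W(0)|=N^{r(E)+o(1)}$.*

*Proof.* We have
$$|B_b(x+iy)|^2=\frac{\sin^2(a(x-b))+\sinh^2(ay)}{\sin^2(a(x+b+1))+\sinh^2(ay)} .$$
Thus $B_b$ is analytic on $\mathcal S$, where its only zero is a simple zero at $b$. Its modulus is $1$ on both sides and tends to $1$ at infinity, so $|B_b|\le1$ on $\mathcal S$. Since $|a(x-b)|\le\pi/2$ on $\mathcal S$, we also have $|B_b(s)|\ge c_\eta>0$ when $|s-b|\ge\eta$. Finally, $|W|=1$ on the right side of $\mathcal S$, and $|W|=H_N:=\sqrt N\log^2N$ on the left side.

(i) For $0<b'<b<\gamma$ put $t=\tan(a(\gamma-b))/\tan(a(\gamma-b'))$. Then
$$|B_b(b')|=|B_{b'}(b)|=\frac{1-t}{1+t}\le e^{-2t}\le e^{-c(\gamma-b)},\qquad c=\frac{2a}{\tan(a\gamma)}>0 .$$
So deleting the largest point of $Z$ increases $\Pi$ whenever $c(|Z|-1)\ge\log m_N$. Deleting a point with $m_N^{\gamma-b}<2$ also increases $\Pi$.

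We may therefore maximize over tuples of length at most $C\log N$ in a compact subset of $E\setminus\{\gamma\}$. On these tuples $\Pi$ is continuous and vanishes when two points coincide, while $\Pi(\emptyset)=1$. Hence a maximizer exists, and any maximizer has $|Z|\le C\log N$.

Adding a point $b\in E\setminus(Z\cup\{\gamma\})$ multiplies $\Pi$ by $|W(b)|/2$. Deleting $b\in Z$ divides it by $|W_b(b)|/2$. Maximality gives both inequalities, since also $W=0$ on $Z$ and $|W(\gamma)|=1$.

(ii) The function
$$\frac1{W(s)}-\sum_{b\in Z}\frac1{W_b(b)B_b(s)}$$
has only removable singularities in $\mathcal S$ and is bounded there. On both sides its modulus is at most $1+|Z|/2$. By the maximum principle this bound holds on all of $\mathcal S$. When $\operatorname{dist}(s,E)\ge\eta$, the sum has modulus at most $|Z|/(2c_\eta)$. This proves (ii).

(iii) We use the two-constants theorem in the following form. Let $F$ be analytic and bounded on a subdomain of $\mathcal S$ containing $0$, and continuous up to its boundary. Then $\log|F(0)|$ is at most the mean of $\log|F|$ at the exit point of Brownian motion started at $0$.

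Apply it to $W$ on the open strip minus $E$, using (i). Apply it next to $1/W$ on the open strip minus the closed $\eta$-neighbourhood of $\mathcal O(E)$, using (ii). We obtain
$$2r_\eta(E)\log H_N-\log(C_\eta\log N)\le\log|W(0)|\le2r(E)\log H_N+\log2 .$$
Since $2\log H_N\sim\log N$, the result follows from (6.1). ∎

**Lemma A.3.** *Let $f\ge1$ and $\bar f$ be spectral densities, possibly depending on $N$, with $N\int(\bar f-f)^2\to0$. Then the total variation distance between the laws of $N$ consecutive values of the two centered stationary Gaussian sequences tends to $0$.*

*Proof.* Let $\Sigma\ge2\pi I$ and $\bar\Sigma$ be the covariance matrices. By Parseval's formula, the eigenvalues $e_l$ of $\Sigma^{-1/2}(\bar\Sigma-\Sigma)\Sigma^{-1/2}$ satisfy
$$\sum_le_l^2\le(2\pi)^{-2}\|\bar\Sigma-\Sigma\|_{\rm HS}^2\le N\int(\bar f-f)^2 .$$
The Kullback–Leibler divergence $\frac12\sum_l(e_l-\log(1+e_l))$ therefore tends to $0$. Pinsker's inequality concludes the proof. ∎
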